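# Reformulations in disjunctive optimization: universality of orthodisjunctive constraints and the limits of MPCCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems with complementarity, orthodisjunctive, and general disjunctive constraints form three nested classes. We ask whether these classes still differ once auxiliary variables are admitted. First, we show that every disjunctive problem has an orthodisjunctive reformulation which preserves local minimizers, exact and approximate Mordukhovich- and strong stationarity, and the generalized Mangasarian–Fromovitz constraint qualification (GMFCQ). Second, we show that complementarity constraints are strictly less expressive. Every smooth reformulation of vanishing, switching, or cardinality constraints as complementarity constraints creates spurious local minimizers or destroys GMFCQ. Even all these constraint types together cannot reproduce a certain union of two planar cones. The obstruction is a rigidity theorem: a complementarity system which satisfies GMFCQ at an isolated solution must be square, and it is locally uniquely solvable under perturbations.

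**MSC:** 49J53, 90C30, 90C33, 90C46

## 1 Introduction

This paper deals with reformulations of the problem
$$\min_x\ f(x)\quad\text{s.t.}\quad F(x)\in\Gamma, \tag{DP}$$
where $f\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^\ell$ are continuously differentiable and $\Gamma$ is a finite union of convex polyhedral sets, see [6]. If these sets are boxes, the problem is called orthodisjunctive [2]. Mathematical problems with complementarity constraints (MPCCs) are the best-known example.

Käming and Mehlitz [12] develop a theory of approximate stationarity on three levels. Their stationarity concepts address (DP). Their qualification condition, ODP-subMFC, is defined only for orthodisjunctive problems. Both are then specialized to MPCCs, while vanishing, switching, and cardinality constraints are named as further targets. For feasible sets alone, the three levels coincide, because every finite union of polyhedra is a projection of the feasible set of an MPCC. This leads to our question: *Can a problem be moved to a more special level without changing its optimality theory?*

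Particular reformulations have been studied in detail. Slack variables turn vanishing constraints into complementarity constraints [1]. The usual reformulations of cardinality and or-constraints create additional local minimizers [4, 14]. Problems in abs-normal form are compared with their MPCC counterparts in [7]. Benko and Mehlitz [3] analyze, in a general framework, how a given choice of auxiliary variables affects minimizers, stationarity, and constraint qualifications. Closest to our question is the work of Levin, Kileel, and Boumal [13]. They show that a parametrization by a smooth manifold preserves local minimizers exactly if it is open, and that it creates stationary points wherever the tangent cone is not linear. That obstruction does not apply here, since feasible sets of MPCCs have kinks themselves. We are not aware of a result which excludes all complementarity reformulations of any of the constraint types above.

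We prove that the first two levels are equivalent and that the third is different. Every disjunctive problem has an orthodisjunctive reformulation with the same minimizers, the same exactly and approximately stationary points, and the same validity of GMFCQ (Theorem 4.1). In this reformulation, ODP-subMFC is equivalent to M-stationarity (Corollary 4.3). In contrast, none of the five further constraint types listed in [12] can be written as an MPCC without creating local minimizers or losing GMFCQ (Corollary 5.5). This holds for any number of auxiliary variables, which need not be uniquely determined, and for arbitrary continuously differentiable reformulations. Combining all these types with complementarity constraints still does not exhaust the disjunctive class (Corollary 5.6).

The negative results rest on a property of complementarity systems. For square systems, metric regularity is known to imply local unique solvability, see [5, 10] and the underlying homeomorphism theorems [15, 17]. Metric regularity of systems with an arbitrary number of variables is studied in [11]. We show that, at an isolated solution, squareness is a consequence of metric regularity (Theorem 5.2). To our knowledge, this is new.

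Section 2 collects preliminaries, and Section 3 makes the notion of a reformulation precise. Sections 4 and 5 treat orthodisjunctive and complementarity reformulations, respectively. Section 6 concludes.

## 2 Notation and preliminaries

### 2.1 Basic notation

We write $[n]:=\{1,\dots,n\}$, and $\operatorname{supp}z$ denotes the support of a vector $z$. A *disjunctive set* is a nonempty finite union of convex polyhedral sets. It is *orthodisjunctive* if it is given as a finite union of products of closed intervals. With
$$C:=\{y\in\mathbb R^2_+\mid y_1y_2=0\},$$
an *MPCC set* is a finite product of copies of $\mathbb R$, the half-lines $\mathbb R_\pm$, $\{0\}$, and $C$.

### 2.2 Variational analysis

The tangent, regular normal, and limiting normal cone are denoted by $T_\Gamma$, $\widehat N_\Gamma$, and $N_\Gamma$, see [16]. For products of disjunctive sets, all three are computed factorwise. Recall that
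$$N_C(0)=\mathbb R^2_-\cup(\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R).$$
The next two lemmas are standard.

**Lemma 2.1.** *Let $\Gamma$ be disjunctive, $\bar y\in\Gamma$, and $T:=T_\Gamma(\bar y)$.*

*(a) The sets $\Gamma$ and $\bar y+T$ agree near $\bar y$.*

*(b) We have $\xi\in\widehat N_\Gamma(\bar y)$ if and only if $\bar y$ is a local maximizer of $y\mapsto\xi^\top y$ on $\Gamma$.*

*(c) We have $\xi\in N_\Gamma(\bar y)$ if and only if there is $d\in T$ such that $\xi^\top d=0$ and $\xi\in\widehat N_\Gamma(\bar y+td)$ for all small $t>0$. Both normal cones are finite unions of convex polyhedral cones.*

*Proof.* Assertion (a) holds for each polyhedral piece, and (b) follows because $\widehat N_\Gamma(\bar y)$ is the polar of $T$. Only finitely many regular normal cones occur, and each is convex polyhedral. Hence, every limiting normal at $\bar y$ is a regular normal to $T$ at some $d\in T$. As $T$ is a cone, $\widehat N_T(td)$ is independent of $t>0$ and orthogonal to $d$. ∎

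We say that GMFCQ holds at a feasible point $\bar x$ of (DP) if $\lambda=0$ is the only $\lambda\in N_\Gamma(F(\bar x))$ with $F'(\bar x)^\top\lambda=0$.

**Lemma 2.2.** *Let GMFCQ hold at $\bar x$. Then there is $\kappa>0$ such that*
$$\operatorname{dist}\bigl(x,F^{-1}(\Gamma+\delta)\bigr)\le\kappa\operatorname{dist}(F(x)-\delta,\Gamma) \tag{2.1}$$
*for all $(x,\delta)$ near $(\bar x,0)$. The tangent cone to $F^{-1}(\Gamma)$ at $\bar x$ equals $\{d\mid F'(\bar x)d\in T_\Gamma(F(\bar x))\}$.*

*Proof.* For (2.1), see [16, Example 9.44]. If $F'(\bar x)d\in T_\Gamma(F(\bar x))$, then $\operatorname{dist}(F(\bar x+td),\Gamma)=o(t)$ by Lemma 2.1(a), so $d$ is a tangent by (2.1). The opposite inclusion always holds. ∎

## 3 Liftings of disjunctive optimization problems

A feasible point $\bar x$ of (DP) is *M-stationary* if $\nabla f(\bar x)+F'(\bar x)^\top\lambda=0$ for some $\lambda\in N_\Gamma(F(\bar x))$. It is *AM-stationary* if there are $x^k\to\bar x$ and $\lambda^k\in N_\Gamma(F(\bar x))$ such that
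$$\nabla f(x^k)+F'(x^k)^\top\lambda^k\to0,$$
see [12, Proposition 3.7]. Replacing $N_\Gamma$ by $\widehat N_\Gamma$ gives *S-stationarity* and *SAS-stationarity*, see [12, Definitions 3.1 and 3.6].

**Definition 3.1.** A *lifting* of a disjunctive set $\Gamma\subset\mathbb R^\ell$ consists of a continuously differentiable map $\Psi\colon\mathbb R^\ell\times\mathbb R^r\to\mathbb R^s$, $r\ge0$, and a disjunctive set $D\subset\mathbb R^s$ such that
$$Z(y):=\{z\in\mathbb R^r\mid\Psi(y,z)\in D\}$$
is nonempty exactly for $y\in\Gamma$. The associated *lifted problem* is
$$\min_{x,z}\ f(x)\quad\text{s.t.}\quad\Psi(F(x),z)\in D.$$
The following conditions refer to all data $n,f,F$ and all feasible points $(\bar x,\bar z)$ of the lifted problem. The lifting

(a) is *regular* if GMFCQ at $\bar x$ implies GMFCQ at $(\bar x,\bar z)$;

(b) has *no spurious* local minimizers (M-stationary points) if $\bar x$ is a local minimizer (M-stationary) whenever $(\bar x,\bar z)$ is;

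(c) *preserves* a property if $\bar x$ has it exactly when $(\bar x,\bar z)$ has it;

(d) is *lossless* if it preserves local minimality, GMFCQ, and M-, AM-, S-, and SAS-stationarity.

We speak of an orthodisjunctive lifting or an MPCC lifting according to the type of $D$. For affine liftings, we have the following criterion.

**Proposition 3.2.** *Let $\Psi(y,z)=Ay+Bz+c$ and $D$ form a lifting of $\Gamma$ such that $Z$ is single-valued and continuous on $\Gamma$. Set $u(y):=\Psi(y,Z(y))$. Then local minimality is preserved, and the following assertions hold.*

*(a) If $A^\top$ maps $\widehat N_D(u(y))\cap\ker B^\top$ onto $\widehat N_\Gamma(y)$ for all $y\in\Gamma$, then S- and SAS-stationarity are preserved.*

*(b) If $A^\top$ maps $N_D(u(y))\cap\ker B^\top$ bijectively onto $N_\Gamma(y)$ for all $y\in\Gamma$, then M-stationarity, AM-stationarity, and GMFCQ are preserved.*

*Proof.* The map $x\mapsto(x,Z(F(x)))$ is a homeomorphism between the feasible sets, so local minimality is preserved. The stationarity equations of the lifted problem are
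$$\nabla f(x)+F'(x)^\top A^\top\lambda=0,\qquad B^\top\lambda=0.$$
This gives the claims on exact stationarity and GMFCQ. It also shows that approximate stationarity passes from $\bar x$ to $(\bar x,\bar z)$.

Conversely, let both equations hold asymptotically along $(x^k,\lambda^k)$. After passing to a subsequence, all $\lambda^k$ lie in one convex polyhedral cone $K$ contained in the relevant normal cone to $D$. Hoffman's error bound [8] provides $\tilde\lambda^k\in K\cap\ker B^\top$ with $\|\tilde\lambda^k-\lambda^k\|=O(\|B^\top\lambda^k\|)\to0$. As $F'(x^k)$ is bounded, the multipliers $A^\top\tilde\lambda^k$ certify approximate stationarity of $\bar x$. ∎

## 4 Reformulation as an orthodisjunctive optimization problem

### 4.1 A lossless lifting

We describe points by their weights in a triangulation. This device is familiar from mixed-integer modeling, see e.g. [9]. Here, the point is that it also reproduces the normal cones.

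**Theorem 4.1.** *Every disjunctive set has a lossless orthodisjunctive lifting with $\Psi(y,z)=Ay+Bz+c$, where no row of $B$ vanishes.*

*Proof.* After a translation, which can be absorbed into $c$, we may assume that $\Gamma$ contains a point without zero components. Write $\Gamma=\bigcup_j\{y\mid M_jy\le m_j\}$, and set
$$K:=\bigcup\nolimits_j\{(y,t)\mid M_jy\le tm_j,\ t\ge0\}.$$
For $t>0$, we have $t(y,1)\in K$ if and only if $y\in\Gamma$.

The hyperplanes in this description and the coordinate hyperplanes divide $\mathbb R^{\ell+1}$ into a fan of pointed cones, and $K$ is the union of a subfan. Let $K_1,\dots,K_r$ be the nonzero cones of this subfan, and pick $(\rho^i,\tau_i)$ in the relative interior of $K_i$. Let $R$ be the matrix with columns $\rho^i$. Let $\Delta$ consist of all $\sigma\subset[r]$ for which $\{K_i\}_{i\in\sigma}$ is totally ordered by inclusion, and put
$$\Omega:=\{z\in\mathbb R^r_+\mid\operatorname{supp}z\in\Delta\}.$$
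The simplicial cones generated by $\{(\rho^i,\tau_i)\}_{i\in\sigma}$, $\sigma\in\Delta$, form the barycentric subdivision of the subfan. Thus, $z\mapsto(Rz,\tau^\top z)$ is a homeomorphism from $\Omega$ onto $K$. Consequently,
$$\Psi(y,z):=(y-Rz,\ 1-\tau^\top z,\ z),\qquad D:=\{0\}^{\ell+1}\times\Omega \tag{4.1}$$
is an orthodisjunctive lifting for which $Z$ is single-valued and continuous. By our normalization, no row of $B$ vanishes.

A vector $\lambda=(\xi,\mu,\eta)$ belongs to $\ker B^\top$ if and only if $\eta=R^\top\xi+\mu\tau$, and we have $A^\top\lambda=\xi$. Let $z\in\Omega$ satisfy $(Rz,\tau^\top z)=t(y,1)$ with $t>0$. We claim that
$$R^\top\xi+\mu\tau\in\widehat N_\Omega(z)\iff\xi\in\widehat N_\Gamma(y)\ \text{ and }\ \mu=-\xi^\top y. \tag{4.2}$$
By Lemma 2.1(b) and the homeomorphism above, the left-hand side means that $(y,t)$ is a local maximizer of $(y',t')\mapsto t'(\xi^\top y'+\mu)$ on $\Gamma\times(0,\infty)$. Varying $t'$ and $y'$ separately gives the right-hand side. Conversely, the right-hand side turns this function into $t'\xi^\top(y'-y)$, which is nonpositive near $(y,t)$.

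Equivalence (4.2) also holds for limiting normals at $z=Z(y)$. Indeed, a vector $R^\top\xi+\mu\tau\in N_\Omega(z)$ is a regular normal at points $z^k\to z$ by Lemma 2.1(c), and we can pass to the limit in (4.2). Conversely, let $\xi\in N_\Gamma(y)$ and $\mu=-\xi^\top y$, and take $d$ from Lemma 2.1(c). Since $\xi^\top d=0$, (4.2) gives $R^\top\xi+\mu\tau\in\widehat N_\Omega(Z(y+td))$ for small $t>0$. Letting $t\downarrow0$ proves the claim.

Proposition 3.2 now shows that the lifting is lossless. ∎

### 4.2 Consequences for the subset Mangasarian–Fromovitz condition

Let $\Gamma$ be the union of the boxes $\Gamma_j=\prod_i[a^j_i,b^j_i]$. For $y\in\Gamma$, set $J(y):=\{j\mid y\in\Gamma_j\}$ and
$$I^\exists(y):=\{i\in[\ell]\mid y_i\in\{a^j_i,b^j_i\}\text{ for some }j\in J(y)\}.$$
By [12, Definition 4.3], *ODP-subMFC* holds at $\bar x$ if there are $I\subset I^\exists(F(\bar x))$, $x^k\to\bar x$, $\delta^k\to0$, and $\lambda^k\in N_\Gamma(F(x^k)-\delta^k)$ such that

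- $\nabla f(x^k)+F'(x^k)^\top\lambda^k\to0$,
- $I=I^\exists(F(x^k)-\delta^k)$ for all $k$, and
- no nontrivial nonnegative combination of the vectors $\operatorname{sgn}(\lambda^k_i)\nabla F_i(\bar x)$, $i\in I$, vanishes.

This condition implies M-stationarity [12, Theorem 4.5]. The converse is shown in [12, Theorem 4.9] when only one box is active and has nonempty interior. We keep the Carathéodory step of that proof and extend the result to arbitrary unions.

**Theorem 4.2.** *Let $\bar x$ be feasible for an orthodisjunctive problem. Assume that $\nabla F_i(\bar x)\neq0$ whenever $a^j_i=b^j_i$ for some $j\in J(F(\bar x))$. Then ODP-subMFC holds at $\bar x$ if and only if $\bar x$ is M-stationary.*

*Proof.* Let $\bar x$ be M-stationary with multiplier $\lambda$, and set $\bar y:=F(\bar x)$. Choose an open ball $O$ around $\bar y$ which meets only those hyperplanes $\{y_i=a^j_i\}$ and $\{y_i=b^j_i\}$ that contain $\bar y$. For $y\in\Gamma\cap O$, the sets $J(y)\subset J(\bar y)$, $I^\exists(y)\subset I^\exists(\bar y)$, and
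$$\widehat N_\Gamma(y)=\prod_{i\in[\ell]}\ \bigcap_{j\in J(y)}N_{[a^j_i,b^j_i]}(y_i) \tag{4.3}$$
depend only on the signs of the components of $y-\bar y$.

By Lemma 2.1(c), $\lambda\in\widehat N_\Gamma(y)$ for some $y\in\Gamma\cap O$. Carathéodory's theorem allows us to shrink the support of $\lambda$, without reversing signs, until the gradients $\nabla F_i(\bar x)$, $i\in\operatorname{supp}\lambda$, are linearly independent. By (4.3), the new multiplier still belongs to $\widehat N_\Gamma(y)$. Keeping it fixed, choose $y\in\Gamma\cap O$ with $\lambda\in\widehat N_\Gamma(y)$ such that $I:=I^\exists(y)$ has minimal cardinality. Note that $\operatorname{supp}\lambda\subset I$.

Let $i\in I\setminus\operatorname{supp}\lambda$. We claim that $a^j_i=b^j_i$ for all $j\in J(y)$. Otherwise, a small change of $y_i$ gives a point $y'\in\Gamma\cap O$ with $J(y')\subset J(y)$ and $I^\exists(y')\subset I\setminus\{i\}$. As $\lambda_i=0$, (4.3) yields $\lambda\in\widehat N_\Gamma(y')$, contradicting minimality. Hence, the $i$th factor in (4.3) is $\mathbb R$, and $\nabla F_i(\bar x)\neq0$.

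The set of all $d$ with $\lambda_i\nabla F_i(\bar x)^\top d>0$ for $i\in\operatorname{supp}\lambda$ is nonempty and open. It therefore contains some $d$ with $\nabla F_i(\bar x)^\top d\ne0$ for all $i\in I$. Define $x^k:=\bar x$, $\delta^k:=(\bar y-y)/k$, and
$$\lambda^k_i:=\begin{cases}\frac1k\nabla F_i(\bar x)^\top d& i\in I\setminus\operatorname{supp}\lambda,\\ \lambda_i&\text{otherwise.}\end{cases}$$
Then $\lambda^k\in\widehat N_\Gamma(\bar y-\delta^k)$, $I^\exists(\bar y-\delta^k)=I$, and $\lambda^k\to\lambda$. Each vector $\operatorname{sgn}(\lambda_i^k)\nabla F_i(\bar x)$, $i\in I$, has a positive inner product with $d$. Thus, ODP-subMFC holds. ∎

The assumption on the gradients cannot be dropped, see [12, Example 4.8]. For the lifting of Theorem 4.1, it holds automatically because no row of $B$ vanishes.

**Corollary 4.3.** *A feasible point of an arbitrary problem (DP) is M-stationary if and only if ODP-subMFC holds at the corresponding point of the problem lifted by (4.1).*

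## 5 Reformulation as a complementarity-constrained problem

### 5.1 Isolated solutions of regular complementarity systems

Recall that a map is open if it sends relatively open subsets of its domain to open sets.

**Lemma 5.1.** *Let $D$ be an MPCC set with $n$ factors $\mathbb R$ and $q$ factors $C$. Let $\Phi\colon D\to\mathbb R^s$ be the restriction of a linear map. If $\Phi$ is open and $\Phi^{-1}(0)=\{0\}$, then $D$ has no half-line factor, $s=n+q$, and $\Phi$ is a homeomorphism.*

*Proof.* The image of $\Phi$ is an open cone containing $0$, so $\Phi$ is onto. Suppose that $w\in D$ generates a half-line factor. Choosing $u\in D$ with $\Phi(u)=-\Phi(w)$ gives the nontrivial zero $u+w\in D$, which is impossible.

We proceed by induction on $q$. For $q=0$, $\Phi$ is a linear bijection. For $q\ge1$, write $D=D'\times C$ and
$$\Phi(u,\alpha,\beta)=\Phi_0(u)+\alpha a+\beta b,\qquad K:=\Phi_0(D').$$
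The cone $K$ is closed, being a finite union of polyhedral cones. Since $\Phi$ has only the trivial zero, $-a\notin K$ and $-b\notin K$.

We show that also $b\notin K$. Otherwise, there is a smallest $\theta\in[0,1]$ with
$$v:=\theta b-(1-\theta)a\in K,$$
and $\theta>0$. The set $\{(u,\alpha,\beta)\in D\mid\beta<\theta\}$ is open in $D$, and its image contains $v$. Hence, this image contains $v-\varepsilon a$ for some $\varepsilon>0$. This means that
$$(\theta-\beta)b-(1-\theta+\varepsilon+\alpha)a\in K$$
for some $\alpha\ge0$ and $\beta\in[0,\theta)$. Since
$$\frac{1-\theta+\varepsilon+\alpha}{\theta-\beta}>\frac{1-\theta}{\theta},$$
rescaling this vector contradicts the minimality of $\theta$.

Now consider $\Phi_b(u,t):=\Phi_0(u)+tb$ on $D'\times\mathbb R$. As $\pm b\notin K$, it has only the trivial zero. On $D'\times(0,\infty)$, it is the restriction of $\Phi$ to an open subset of $D$. By translation in $t$, it is therefore open everywhere. The induction hypothesis shows that $s=(n+1)+(q-1)$ and that $\Phi_b$ is a homeomorphism. As $D'$ is connected, $\mathbb R^s\setminus K$ has exactly two connected components, namely $K\pm(0,\infty)b$. The same conclusions hold with $a$ in place of $b$.

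Thus, $\Phi$ maps the three parts $\{\alpha=\beta=0\}$, $\{\alpha>0\}$, and $\{\beta>0\}$ of $D$ injectively onto $K$, $K+(0,\infty)a$, and $K+(0,\infty)b$. Since $\Phi$ is onto, the last two sets are different components of $\mathbb R^s\setminus K$. Hence, $\Phi$ is a continuous, open bijection. ∎

The conclusion on the dimension depends on the product structure. For example, the positively homogeneous extension of the Hopf fibration is an open Lipschitz map $\mathbb R^4\to\mathbb R^3$ with a single zero.

**Theorem 5.2.** *Let $\Gamma$ be an MPCC set with $p$ factors $\{0\}$ and $q$ factors $C$. Let $\bar x\in\mathbb R^n$ be an isolated solution of $F(x)\in\Gamma$ at which GMFCQ holds. Then the following assertions hold.*

*(a) No inequality constraint (half-line factor) is active at $\bar x$, and $n=p+q$.*

*(b) For each $\delta$, exactly one $d$ satisfies $F'(\bar x)d-\delta\in T_\Gamma(F(\bar x))$.*

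*(c) For $\delta$ near $0$, the system $F(x)-\delta\in\Gamma$ has exactly one solution near $\bar x$, which depends Lipschitz continuously on $\delta$.*

*Proof.* The cone $T:=T_\Gamma(F(\bar x))$ is an MPCC set. Let it have $n'$ factors $\mathbb R$, $p'$ factors $\{0\}$, and $q'$ factors $C$. Then $p'+q'=p+q$, and the half-line factors of $T$ correspond to the active inequalities.

Define $\Phi(d,u):=F'(\bar x)d-u$ on $\mathbb R^n\times T$. As $\bar x$ is isolated, Lemma 2.2 gives $\Phi^{-1}(0)=\{0\}$. The system $F'(\bar x)d\in T$ satisfies GMFCQ at $0$, so it satisfies (2.1), by homogeneity even globally. Thus, if $\Phi(d,u)=\delta$, then each $\delta'$ has a preimage $(d',u')$ with $\|d'-d\|\le\kappa\|\delta'-\delta\|$. Hence, $\Phi$ is open. By Lemma 5.1, $\Phi$ is bijective, $T$ has no half-line factor, and $n'+p'+2q'=n+n'+q'$. This proves (a) and (b), and the solution in (b) is $\kappa$-Lipschitz in $\delta$.

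Existence in (c) follows from (2.1). Set $\omega(x):=F(x)-F(\bar x)-F'(\bar x)(x-\bar x)$. If $x$ is a solution near $\bar x$ for small $\delta$, then $x-\bar x$ solves the system in (b) for $\delta-\omega(x)$. Two such pairs therefore satisfy
$$\|x-x'\|\le\kappa\|\delta-\delta'\|+\kappa\|\omega(x)-\omega(x')\|,$$
and the last term is at most $\frac12\|x-x'\|$ near $\bar x$. ∎

### 5.2 Obstructions to regular liftings

The further constraint types named in [12] are modeled by the following sets:
$$\begin{aligned}
\Gamma_{\rm vc}&:=\{y\in\mathbb R^2\mid y_2\ge0,\ y_1y_2\le0\}&&\text{(vanishing)},\\
\Gamma_{\rm sc}&:=\{y\in\mathbb R^2\mid y_1y_2=0\}&&\text{(switching)},\\
\Gamma_{\rm rc}&:=\{y\in\Gamma_{\rm sc}\mid 0\le y_2\le1\}&&\text{(reformulated cardinality)},\\
\Gamma_{\rm rp}&:=\{y\in\Gamma_{\rm vc}\mid y_2\le1\}&&\text{(relaxed probabilistic)},\\
\Gamma_{\ell,\nu}&:=\{y\in\mathbb R^\ell\mid|\operatorname{supp}y|\le\nu\},\ 1\le\nu<\ell&&\text{(cardinality)}.
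\end{aligned} \tag{5.1}$$
We call a finite product of MPCC sets and sets from (5.1) *classical*.

Each tangent cone to a classical set is, up to a permutation of coordinates, the product of an MPCC set and of *special factors* of the form $\Gamma_{\rm vc}$, $\Gamma_{\rm sc}$, $T_{\Gamma_{\rm rc}}(0)$, or $\Gamma_{\ell,\nu}$. Factors $C$ arise only from factors $C$, and special factors arise only from (5.1).

Each special factor $S$ contains a coordinate subspace $L_S$ with
$$L_S^\perp\subset N_S(0). \tag{5.2}$$
In the planar cases, take $L_S:=\mathbb R\times\{0\}$, which agrees with $S$ near $(t,0)$ for all $t>0$. For $\Gamma_{\ell,\nu}$, take any coordinate subspace of dimension $\nu$.

**Definition 5.3.** A subspace $V\ne\{0\}$ of $\mathbb R^\ell$ is a *transversal* of $\Gamma$ at $\bar y\in\Gamma$ if
$$V\cap T_\Gamma(\bar y)=\{0\}\qquad\text{and}\qquad V^\perp\cap N_\Gamma(\bar y)=\{0\}.$$

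In other words, $v=0$ is an isolated solution of the system $\bar y+v\in\Gamma$ in the variable $v\in V$, and GMFCQ holds there.

**Theorem 5.4.** *Let $V$ be a transversal of a disjunctive set $\Gamma$ at $\bar y$, and let $(\Psi,D)$ be a regular lifting of $\Gamma$ with $D$ classical.*

*(a) If $D$ is an MPCC set and there are no spurious local minimizers, then each translate of $V$ meets $T_\Gamma(\bar y)$ in exactly one point.*

*(b) If there are no spurious M-stationary points, then $N_\Gamma(\bar y)$ contains a subspace of dimension $\dim V$.*

*(c) If $D$ has no factor $C$, then $T_\Gamma(\bar y)$ contains a subspace complementary to $V$.*

*Proof.* Without loss of generality, $\bar y=0$. Set $T:=T_\Gamma(0)$.

*Step 1: choice of the auxiliary variable.* Call an index $i\in[s]$ active at $z\in Z(0)$ if $\Psi_i(0,z)\in\{0,1\}$. Choose $\bar z\in Z(0)$ whose set $I$ of active indices has minimal cardinality, and put $\psi:=\Psi_I-\Psi_I(0,\bar z)$. For $z\in Z(0)$ near $\bar z$, the active set is contained in $I$ and thus equals $I$. By continuity,
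$$\psi(0,z)=0\quad\text{for all }z\in Z(0)\text{ near }\bar z. \tag{5.3}$$
Membership in $D$ depends only on the position of each component relative to $0$ and $1$. Hence, $T_D(\Psi(0,\bar z))=Q\times\mathbb R^{[s]\setminus I}$, where $Q$ is a product of an MPCC set and special factors. Near $(0,\bar z)$, the constraint $\Psi(y,z)\in D$ reads $\psi(y,z)\in Q$. Write $\psi'(0,\bar z)=(A,B)$.

*Step 2: restriction to $V$.* As the lifting is regular, the system
$$\psi(v,z)\in Q,\qquad (v,z)\in V\times\mathbb R^r, \tag{5.4}$$
satisfies GMFCQ at $(0,\bar z)$. That is,
$$\lambda\in N_Q(0),\quad A^\top\lambda\in V^\perp,\quad B^\top\lambda=0\quad\Longrightarrow\quad\lambda=0. \tag{5.5}$$
Since $V\cap T=\{0\}$, the solution set of (5.4) agrees with $\{0\}\times Z(0)$ near $(0,\bar z)$. By (5.3), its tangents $(v,w)$ satisfy $v=0$ and $Bw=0$. Set $W:=(\ker B)^\perp$. Lemma 2.2 shows that $Av+Bw\in Q$ has only the trivial solution in $V\times W$.

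Let $Q_1\subset Q$ be the MPCC set obtained by replacing each special factor $S$ with $L_S$. By (5.2), $N_{Q_1}(0)\subset N_Q(0)$. Thus, the system $Av+Bw\in Q_1$ on $V\times W$ has only the trivial solution and satisfies GMFCQ there. Let $Q_1$ have $p$ factors $\{0\}$ and $q$ factors $C$. By Theorem 5.2(a), $Q_1$ has no half-line factor, and
$$\dim V+\dim W=p+q. \tag{5.6}$$
Applying Theorem 5.2(b) with $\delta=-Ay$, we see that
$$T_1:=\{y\in\mathbb R^\ell\mid Ay+Bw\in Q_1\text{ for some }w\}$$
meets each translate $y+V$ exactly once. By (5.5), the unrestricted system $\psi(y,z)\in Q$ satisfies GMFCQ at $(0,\bar z)$ as well. Its solutions near this point project into $\Gamma$, so Lemma 2.2 gives $T_1\subset T$.

*Step 3: proof of (a).* Here $Q_1=Q$, and it remains to show $T\subset T_1$. Let $e\in T$ be a unit vector. Consider (DP) with $F$ the identity and
$$f(y):=\|y\|^2-(e^\top y)^2-(e^\top y)^3.$$
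Since $f(te)=-t^3$, the origin is not a local minimizer. By assumption, neither is $(0,\bar z)$. Hence, there are $(y^k,z^k)\to(0,\bar z)$ with $\psi(y^k,z^k)\in Q$ and $f(y^k)<0$. For $t_k:=e^\top y^k$, the latter means $\|y^k-t_ke\|^2<t_k^3$. Thus, $t_k>0$ and $y^k/t_k\to e$.

We have $\operatorname{dist}(\psi(0,z^k),Q)=O(t_k)$. Estimate (2.1) for system (5.4) therefore provides $\tilde z^k\in Z(0)$ with $\|z^k-\tilde z^k\|=O(t_k)$. Along a subsequence, $(z^k-\tilde z^k)/t_k$ converges to some $w$. By (5.3) and continuous differentiability,
$$Q\ni\frac{\psi(y^k,z^k)}{t_k}=\frac{\psi(y^k,z^k)-\psi(0,\tilde z^k)}{t_k}\to Ae+Bw.$$
As $Q$ is closed, $e\in T_1$.

*Step 4: proof of (b).* Replace each factor $C$ of $Q_1$ with $\mathbb R\times\{0\}$. This gives a subspace $Q_2$ such that $\dim Q_2^\perp=p+q$ and $Q_2^\perp\subset N_{Q_1}(0)\subset N_Q(0)$. Since $B^\top$ has rank $\dim W$, (5.6) shows that $\Lambda:=Q_2^\perp\cap\ker B^\top$ has dimension at least $\dim V$. By (5.5), $A^\top$ is injective on $\Lambda$.

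For each $\xi\in A^\top\Lambda$, the point $(0,\bar z)$ is M-stationary for the lifted version of $\min\{-\xi^\top y\mid y\in\Gamma\}$. By assumption, the origin is M-stationary too, which means $\xi\in N_\Gamma(0)$. Thus, $A^\top\Lambda\subset N_\Gamma(0)$.

*Step 5: proof of (c).* In this case, $Q_1$ has neither half-line factors nor factors $C$, so it is a subspace. Then $T_1\subset T$ is a subspace which meets each translate of $V$ exactly once. ∎

We can now compare complementarity constraints with the types in (5.1).

**Corollary 5.5.** *(a) Let $\Gamma$ be a classical set with at least one factor from (5.1). Then every MPCC lifting of $\Gamma$ has spurious local minimizers or fails to be regular.*

*(b) The set $C$ has no regular lifting whose set $D$ is classical without a factor $C$.*

*Proof.* (a) By Theorem 5.4(a), it suffices to find a transversal which contains the difference of two distinct tangents. Every factor of $\Gamma$ has a point near which it is a translate of a subspace $L$. At such a point, $L^\perp$ satisfies both equations of Definition 5.3. Taking products, we may thus assume that $\Gamma$ is one of the sets (5.1). We use $\bar y=0$.

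In the four planar cases, let $V:=\mathbb R(1,1)$. Then $V\cap T_\Gamma(0)=\{0\}$. Every limiting normal has a zero component, so $V^\perp\cap N_\Gamma(0)=\{0\}$. The tangents $(0,1)$ and $(-1,0)$ differ by an element of $V$.

For $\Gamma_{\ell,\nu}$, let $V$ be the kernel of a $\nu\times\ell$ matrix whose $\nu\times\nu$ minors are all nonzero. Then $V\cap\Gamma_{\ell,\nu}=\{0\}$, and nonzero vectors in $V^\perp$ have fewer than $\nu$ zero components. Each point of $\Gamma_{\ell,\nu}$ lies in a $\nu$-dimensional coordinate subspace contained in $\Gamma_{\ell,\nu}$, so all normals have at least $\nu$ zero components. Hence, $V$ is a transversal. It contains a nonzero vector supported in $[\nu+1]$, and this vector is a difference of two points of $\Gamma_{\ell,\nu}$.

(b) The line $\mathbb R(1,1)$ is a transversal of $C$ at $0$, but $C$ contains no line. Apply Theorem 5.4(c). ∎

The proof identifies where a lifting fails. For instance, for any MPCC lifting of a vanishing constraint, the lifted version of $(x,x)\in\Gamma_{\rm vc}$ violates GMFCQ at some feasible point, or the minimization of a cubic polynomial over $\Gamma_{\rm vc}$ acquires a spurious local minimizer.

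Next, we show that classical sets cannot replace orthodisjunctive sets in Theorem 4.1.

**Corollary 5.6.** *Let*
$$\Gamma^*:=\{y\in\mathbb R^2\mid|y_2|\le y_1\}\cup\{y\in\mathbb R^2\mid|y_2|\le-2y_1\}.$$
*Every lifting of $\Gamma^*$ with $D$ classical has spurious M-stationary points or fails to be regular.*

*Proof.* We have $\widehat N_{\Gamma^*}(0)=\{0\}$, so $N_{\Gamma^*}(0)$ consists of the four rays generated by the edge normals $(-1,\pm1)$ and $(2,\pm1)$. Hence, $\{0\}\times\mathbb R$ is a transversal at $0$, and $N_{\Gamma^*}(0)$ contains no line. Apply Theorem 5.4(b). ∎

### 5.3 What complementarity liftings can preserve

Neither alternative in Corollary 5.5(a) can be omitted. If regularity is given up, then MPCCs reproduce the minimizers and the strong stationarity concepts of every disjunctive problem.

**Proposition 5.7.** *Every disjunctive set has an affine MPCC lifting which preserves local minimality, S-stationarity, and SAS-stationarity.*

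*Proof.* We use the notation from the proof of Theorem 4.1. A family of cones is totally ordered if and only if its members are pairwise comparable. Therefore, $z\in\Omega$ in (4.1) can be replaced by
$$z\in\mathbb R^r_+,\qquad(z_i,z_j)\in C\quad\text{whenever }K_i\text{ and }K_j\text{ are incomparable}.$$
Write these constraints as $Ez\in D_0$, and let $\sigma:=\operatorname{supp}z$ for $z\in\Omega$. The cone $E^\top\widehat N_{D_0}(Ez)$ is a product. Its $i$th factor is $\{0\}$ if $i\in\sigma$, is $\mathbb R$ if $K_i$ is incomparable with some $K_j$, $j\in\sigma$, and is $\mathbb R_-$ otherwise. The second case occurs exactly if $\sigma\cup\{i\}\notin\Delta$. By (4.3), this product equals $\widehat N_\Omega(z)$. The claim follows from (4.2) and Proposition 3.2(a). ∎

If spurious minimizers are accepted, then regularity can be attained for vanishing constraints.

**Example 5.8.** Consider the slack lifting $y_1-z\le0$, $(y_2,z)\in C$ of $\Gamma_{\rm vc}$, see [1]. In the notation of Proposition 3.2, a limiting normal $\lambda\in\ker B^\top$ has the form $(\mu,\eta,\mu)$ with $\mu\ge0$, and $\xi:=A^\top\lambda=(\mu,\eta)$. If $\mu>0$, then $y_1=z=0$ and $\eta=0$. If $\mu=0$ and $\eta\ne0$, then $y_2=0$. In both cases, $\xi$ or $-\xi$ is a nonzero element of $N_{\Gamma_{\rm vc}}(y)$. Thus, a violation of GMFCQ in the lifted problem yields one in the original problem, and the lifting is regular.

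Finally, some nonconvex sets other than MPCC sets do admit lossless MPCC liftings.

**Example 5.9.** The or-constraint $y\in\Gamma:=\{y\in\mathbb R^2\mid y_1\le0\text{ or }y_2\le0\}$ has the lifting
$$z\le0,\qquad(y_1-z,\,y_2-z)\in C,$$
for which $Z(y)=\min\{y_1,y_2\}$. The vectors in $\ker B^\top$ are $\lambda=(\xi_1+\xi_2,\xi)$, and $A^\top\lambda=\xi$. If $Z(y)<0$, such a vector is normal only for $\xi=0$. If $Z(y)=0$, then $y\in C$, and $\lambda$ is a limiting normal exactly if $\xi\in N_C(y)$ and $\xi_1+\xi_2\ge0$. These conditions describe $N_\Gamma(y)$. The same holds for regular normals, so the lifting is lossless by Proposition 3.2.

## 6 Final remarks

Orthodisjunctive problems reproduce the local minimizers, the four stationarity concepts considered here, and GMFCQ for all disjunctive problems. MPCCs do not, and neither do mixtures of the classical constraint types. In particular, no reformulation removes the need for a separate treatment of vanishing, switching, and cardinality constraints under GMFCQ.

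The lifting of Theorem 4.1 may be very large, so its role is structural rather than numerical. We make no claim about AM- and AS-regularity from [12], since, for the lifted problem, these conditions also account for objective functions depending on the auxiliary variables. Their conclusions carry over nevertheless, because the exact and the approximate stationarity concepts are both preserved.

Two questions remain open. We do not know whether $\Gamma^*$ has an affine MPCC lifting which is irregular but preserves M-stationarity. We also do not know whether some finite list of disjunctive sets, necessarily not all classical, provides lossless liftings of all disjunctive sets through its products.
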